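# Consistency of spectral estimation on the sphere when the mask depends on the signal

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary Gaussian field on the sphere, with power spectrum within constant factors of $\ell^{-\alpha}$, $\alpha>2$, is observed on pixels which may be selected in any way after looking at the field. We construct a needlet spectral estimator whose error bound holds for all masks simultaneously. Suppose that a fraction $\varphi$, bounded away from one, of $N$ well separated pixels is kept. Among the bands that lie above the pixel scale and the pixel noise level, all but $O(\log(1/\varphi))$ are then estimated to any prescribed accuracy, and this order is optimal. For an exact power law and polynomially small noise, the amplitude can be estimated consistently if and only if $\varphi=N^{-o(1)}$. Its minimax error is then $u=\log(1/\varphi)/\log N$, up to a factor $\log(1/u)$. For $2<\alpha<4$ and homogeneous, polynomially small noise, we also find the critical exponent of $\varphi$ for consistent estimation of $\alpha$. The results extend to arbitrary contamination of an unknown minority of the kept pixels.

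## 1. Introduction

Maps in cosmology and geophysics are commonly modelled as stationary Gaussian fields on the sphere, and their power spectrum must be estimated from incomplete coverage. Needlets [15, 2] suit this task because they are localized in space and in frequency. Faÿ and Guilloux [7] proved the consistency, under missing data and heteroscedastic noise, of a needlet spectral estimator similar to the one applied to the cosmic microwave background in [8]. The spectral index was studied in [6], and minimax rates for single multipoles on a fixed domain were recently obtained in [14]. In these works the mask is deterministic.

Real masks are often drawn on the data: bright sources, clusters and suspicious patches are removed because of what is seen there. The resulting bias is documented in [12]. It can be corrected if joint moments of the map and the mask are available [16], or if the sampling mechanism is modelled, as in geostatistics [4]. We ask what can be learned with *no assumption on the mechanism*.

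For independent observations, consistency is then impossible. Two Gaussian samples with slightly different variances can be coupled so that they agree in 99% of their entries, and deleting the other entries makes them identical. Positive results therefore restrict the mechanism; see for instance [13].

For a field with a power-law spectrum the answer is different. To falsify the power at frequency $L$, a mask needs holes of size about $1/L$. Much smaller holes can be filled by interpolation, and much larger ones contain too many modes to be atypical. Holes of different sizes occupy different parts of the sphere, so each falsified band costs a fixed proportion of the remaining area. We prove this, and we prove that it cannot be improved. In particular, the amplitude and index of a power law remain consistently estimable, in small noise, when 99% of the pixels are deleted or 49% are overwritten by someone who has seen the whole map.

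Several ideas come from elsewhere. The loss of area caused by holes at many scales is the principle of mean porosity [9]. We use local polynomial reproduction [17], minimum distance estimation [5], and the finite range decomposition given by the wave equation [3]. The upper bound of Theorem 4 adapts the scaled local time argument of Angel, Balka, Máthé and Peres [1] on restrictions of fractional Brownian motion.

Section 2 describes the model. Section 3 defines the estimators and states the results, and Section 4 examines two families of masks. Section 5 concludes, and the proofs are gathered in Section 6.

## 2. Model and settings

### 2.1. Gaussian stationary spherical fields

Let $\mathbb S$ be the unit sphere, $d$ its geodesic distance, $B(\xi,r)$ a closed cap and $|E|$ the area of a set $E$. The *multiplier* $(m_\ell)$ is the operator with kernel $\sum_\ell m_\ell\frac{2\ell+1}{4\pi}P_\ell(\xi\cdot\xi')$, where $P_\ell$ is the Legendre polynomial. The field $X$ is real, centered and Gaussian, and its covariance operator is the multiplier $(C_\ell)$.

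Put $\bar\ell=\ell+\frac12$, and fix $\kappa>1$ and $2<\alpha_-<\alpha_+$. We assume throughout that, for some $\alpha\in[\alpha_-,\alpha_+]$, the spectrum belongs to
$$\mathcal C(\alpha)=\{C:\ \kappa^{-1}\le\bar\ell^{\,\alpha}C_\ell\le\kappa\ \text{ for all }\ell\ge0\}.$$
No smoothness in $\ell$ is required. We take $X$ continuous and write $H=\alpha/2-1$ and $H_\pm=\alpha_\pm/2-1$. The Cameron–Martin norm $\|u\|_C=\|C^{-1/2}u\|_2$ is equivalent to the Sobolev norm of order $H+1$.

### 2.2. Observation model

Let $\Xi$ be a set of $N$ pixels with mutual distances at least $c_0N^{-1/2}$, where $0<c_0\le1$. The complete map is
$$Y_p=X(p)+\sigma_pU_p,\qquad p\in\Xi,$$
where $0\le\sigma_p\le\sigma$ and the $U_p$ are independent standard Gaussian variables, independent of $X$.

A *selection mechanism* is any randomized rule which, knowing $X$ and $Y$,

- keeps a set $\Omega\subset\Xi$ of at least $fN$ pixels;
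- replaces at most $\eta N$ of the kept values by arbitrary numbers.

We receive $\Omega$ and the resulting values $(y_p)_{p\in\Omega}$. We know $f$, $\eta$ and $\sigma$, but not which values were replaced. The numbers $fN$ and $\eta N$ are integers, and
$$\varphi\stackrel{\rm def}{=}f-2\eta>0 .$$
The case $\eta=0$ is pure masking. The case $\eta>0$ allows foregrounds of unknown location and strength.

Two spectra are called *confusable* if there is a selection mechanism for each of them such that the two laws of the data are within total variation distance $1/3$. Under one of these two laws, any estimator of a real parameter errs by at least half the difference of its two values, with probability at least $1/3$.

### 2.3. Needlets and local kernels

Fix $\mathcal B>1$ and a nonzero smooth real function $b$ with compact support in $(0,\infty)$. At scale $j$, write $L=L_j=\mathcal B^j$. The needlet coefficients of $X$ form the field $\gamma$ obtained by applying the multiplier $b(\ell/L)$. We only consider $j\ge j_0$, with $j_0$ a large constant. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\kappa,\alpha_\pm,c_0,\mathcal B$ and $b$.

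Choose an even Schwartz function $F$, with $0\le F\le1$, whose Fourier transform is supported in $[-1,1]$ and such that $F\ge\frac12$ on $[0,1+\max\operatorname{supp}b]$. Let $g_{\xi,r}$ be the kernel of the multiplier $F(r\bar\ell)$, centered at $\xi$. The wave equation for $-\Delta_{\mathbb S}+\frac14$, whose eigenvalues are $\bar\ell^2$, has propagation speed one. Hence, for $0<r\le1$,
$$\operatorname{supp}g_{\xi,r}\subset B(\xi,r),\qquad g_{\xi,r}(\xi)\asymp r^{-2},\qquad\|g_{\xi,r}\|_C^2\lesssim r^{-2-\alpha}.\tag{1}$$
The last two estimates follow by summing over $\ell$.

Fix an integer $k>H_+$ and let $\mathcal P$ be the space of spherical polynomials of degree at most $k$. Define the multipliers
$$\Phi_\ell=F(\bar\ell/L)\prod_{i=0}^k\frac{\ell(\ell+1)-i(i+1)}{L^2},\qquad\Theta_\ell=\frac{b(\ell/L)}{\Phi_\ell},$$
with $\Theta_\ell=0$ outside the band. Then $\gamma=\Theta\Phi X$. The operator $\Phi$ annihilates $\mathcal P$, and its kernel is $O(L^2)$ and vanishes beyond distance $1/L$. The sequence $\Theta_\ell$ is a compactly supported, uniformly smooth function of $\ell/L$. The localization theorem of [15] therefore gives
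$$|\Theta(\xi,\xi')|\lesssim L^2(1+Ld(\xi,\xi'))^{-5}.\tag{2}$$

### 2.4. Sampling on the sphere

Write $d_\Omega(\xi)=d(\xi,\Omega)$. We say that $\Omega$ is *dense at* $(\xi,r)$ if $d_\Omega\le\varrho r$ on $B(\xi,r)$, where $\varrho$ is given by the following standard lemma.

**Lemma 1.** *There is $\varrho\in(0,\frac12]$, depending only on $k$, with the following property. If $r\le1$ and the finite set $\Omega$ is dense at $(\xi,r)$, there are weights $a_p$, $p\in\Omega\cap B(\xi,2r)$, such that $\sum|a_p|\le2$ and $\sum a_pP(p)=P(\xi)$ for all $P\in\mathcal P$.*

We also use nested partitions of $\mathbb S$, obtained by projecting radially the dyadic squares on the faces of a cube. There are $6\cdot4^i$ *cells* of level $i$. Each has four children, contains a cap of radius $\asymp2^{-i}$, and has diameter $\asymp2^{-i}$.

## 3. Estimation results

### 3.1. Parameters and estimators

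As in [7], the parameters are the band powers
$$C^{(j)}=\mathbf E\,\gamma(\xi)^2=\frac1{4\pi}\sum_\ell(2\ell+1)\,b(\ell/L_j)^2C_\ell\asymp L_j^{-2H}.$$
Errors are measured by the metric $\mathcal E(a,a')=\min(1,|\log(a/a')|)$, with $\mathcal E(0,a)=1$ for $a>0$ and $\mathcal E(0,0)=0$. On $[0,1]$ we use the increasing functions $\Psi(x)=x\log(e/x)$ and $\psi(x)=x/\log(e/x)$.

Given values $y$ on a nonempty finite set $\Omega$, the estimator at scale $j$ is computed in three steps.

1. *Fill the small holes.* Let $G$ be the set of $\xi$ such that $\Omega$ is dense at $(\xi,1/L)$. For $\xi\in G$, let $r(\xi)$ be the smallest $r\in\{2^{-n}/L:n\ge0\}$ such that $\Omega$ is dense at $(\xi,r)$. Put $\widehat X(\xi)=\sum a_py_p$, using the weights of least Euclidean norm among those given by Lemma 1 at $(\xi,r(\xi))$.
2. *Compute needlet coefficients.* Let $G'=\{\xi:d_\Omega\le\varrho/L\text{ on }B(\xi,2/L)\}$ and put $\widehat\gamma=\Theta(\mathbf 1_{G'}\Phi\widehat X)$. This only involves values of $\widehat X$ on $G$.
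3. *Average.* Let $m$ satisfy $2^m\le L<2^{m+1}$, and let $\mathcal K$ be the union of the cells of level $m$ which meet $\Omega$. Set
$$\widehat C^{(j)}(\Omega)=\frac1{|\mathcal K|}\int_{\mathcal K}\widehat\gamma(\xi)^2\,d\xi .$$

This requires no pilot spectrum, and no knowledge of $\alpha$ beyond the bound $\alpha_+$.

### 3.2. A bound valid for all masks

The mask enters the error through two observable quantities,
$$v_j=|\{d_\Omega\le1/L_j\}|,\qquad I_j=\int_{\mathbb S}\omega(L_jd_\Omega(\xi))\,d\xi,\qquad\text{where }\omega(x)=\min(x^H,1/x).$$

**Theorem 1.** *Let $C\in\mathcal C(\alpha)$ and $t\ge1$. With probability at least $1-e^{-t}$, the following holds simultaneously for all $j\ge j_0$, all nonempty finite $\Omega\subset\mathbb S$, all $\bar\sigma\ge0$ and all $y$ with $\max_\Omega|y-X|\le\bar\sigma$:*
$$\mathcal E\big(\widehat C^{(j)}(\Omega),C^{(j)}\big)\lesssim\Psi(\Delta_j\wedge1),\qquad\Delta_j=\frac{I_j+(t+j)/L_j}{v_j}+\bar\sigma L_j^H .$$

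The perturbation $y-X$ is arbitrary, so it may include the effect of the low-pass filter of [7]. The next proposition shows that a set cannot make $I_j/v_j$ large at many scales.

**Proposition 2.** *For every nonempty $\Omega\subset\mathbb S$ and every $J\ge j_0$,*
$$\sum_{j=j_0}^J\min(1,I_j/v_j)\lesssim1+\log(4\pi/v_J).$$

**Remark 1.** Theorem 1 extends to infinite sets $\Omega$. At each scale, use a finite net of $\Omega$ fine enough that $I_j$ changes by at most $1/L_j$ and $v_j$ by a bounded factor. Suppose now that $X$ is observed without noise on a set of positive area which depends on $X$ in any way. Proposition 2 gives $\sum_j(\Delta_j\wedge1)<\infty$, so $\widehat C^{(j)}/C^{(j)}\to1$ almost surely.

### 3.3. Consistency of the estimators

We return to the model of Section 2.2. Put $\bar\sigma=2\sigma\sqrt{\log N}$ and define the set of *resolved scales*
$$\mathcal J=\{j\ge j_0:\ L_j\le\sqrt N,\ \bar\sigma L_j^{H_+}\le1\}.$$
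For two vectors of band powers, let $\mathcal L(a,a')=\sum_{j\in\mathcal J}\psi(\mathcal E(a^{(j)},a'^{(j)}))$.

If $\eta=0$, set $\widetilde C=\widehat C(\Omega)$. If $\eta>0$, set $\widetilde C=\widehat C(\Omega')$, where $\Omega'\subset\Omega$ has $(f-\eta)N$ pixels and minimizes
$$\max\{\mathcal L(\widehat C(\Omega_1),\widehat C(\Omega_2)):\ \Omega_1,\Omega_2\subset\Omega'\text{ have at least }\varphi N\text{ pixels}\}.\tag{3}$$
In the lower bounds below, $\varphi_0<1$ is fixed and constants may depend on it.

**Theorem 2.** *i) Let $C\in\mathcal C(\alpha)$ and $t\ge1$. For every selection mechanism, with probability at least $1-e^{-t}-1/N$,*
$$\mathcal L(\widetilde C,C)\lesssim\log(et/\varphi).$$
*In particular, for $0<\delta\le1$, the number of $j\in\mathcal J$ with $\mathcal E(\widetilde C^{(j)},C^{(j)})\ge\delta$ is $\lesssim\delta^{-1}\log(e/\delta)\log(et/\varphi)$.*

*ii) There is $c>0$ with the following property. Let $\varphi\le\varphi_0$, and let $0\le\delta_j\le c$, $j\in\mathcal J$, satisfy $\sum\delta_j\le c\log(1/\varphi)$. Then $\mathcal C(\alpha)$ contains two confusable spectra with $\mathcal E(C^{(j)},C'^{(j)})\ge\delta_j$ for all $j\in\mathcal J$.*

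For small $\delta$, take $\delta_j=2\delta$ on as many bands as ii) permits. Then every estimator has an error of at least $\delta$ in $\gtrsim\min(\operatorname{Card}\mathcal J,\delta^{-1}\log(1/\varphi))$ bands, with probability at least $1/3$ under one of the two spectra. At fixed accuracy and confidence, the number of bands that can be falsified is thus of exact order $\min(\operatorname{Card}\mathcal J,\log(1/\varphi))$.

Consider next the power laws
$$C_\ell=A\bar\ell^{-\alpha},\qquad(A,\alpha)\in[\kappa^{-1},\kappa]\times[\alpha_-,\alpha_+].\tag{4}$$
Let $(\widehat A,\widehat\alpha)$ minimize $\sum_{j\in\mathcal J}\mathcal E(\widetilde C^{(j)},C^{(j)}(A,\alpha))$ over this family. *Consistency* means convergence in probability as $N\to\infty$, uniformly over spectra and selection mechanisms.

**Theorem 3.** *Assume (4), and $\sigma\le N^{-\beta}$ for a fixed $\beta>0$ on which constants may depend. Let $N$ be large.*

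*i) There is $u_0>0$ such that, if $t\ge1$ and $u_t=\log(et/\varphi)/\log N\le u_0$, then for every selection mechanism, with probability at least $1-e^{-t}-1/N$,*
$$|\widehat A-A|+|\widehat\alpha-\alpha|\log N\lesssim u_t\log(e/u_t).$$

*ii) If $\varphi\le\varphi_0$ and $u=\log(1/\varphi)/\log N$, there are two confusable power laws with $|A-A'|\gtrsim u$ and $|\alpha-\alpha'|\log N\gtrsim u$.*

*iii) The amplitude $A$ can be estimated consistently if and only if $\varphi=N^{-o(1)}$.*

The index can be estimated under much heavier masking than the amplitude.

**Theorem 4.** *Assume $\alpha_+<4$, and $\sigma_p=\sigma=N^{-\beta}$ for all $p$, where $\beta\in(0,\infty]$ and $\beta=\infty$ means no noise. Let $\varphi=N^{-s+o(1)}$ and*
$$s_*=\min\Big(\beta,\frac{\alpha_--2}4\Big).$$
*If $s<s_*$, the index $\alpha$ can be estimated consistently over $\bigcup_\alpha\mathcal C(\alpha)$. If $s>s_*$, it cannot, even within the family (4).*

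**Remark 2.** Some condition on the noise per pixel is necessary. If $\sigma_p=\sigma$ is fixed, the maps $X+\sigma U$ and $(1+\delta)X+\sigma U'$ can be coupled so that they differ on an expected fraction $O(\delta/\sigma)$ of the pixels. By Lemma 7 below, $A$ then cannot be estimated consistently for any fixed $\varphi<1$.

The lower bounds of Theorems 2 and 3 rest on an exact coupling.

**Proposition 3.** *There is a constant $c_*$ with the following property. Let $V$ be a centered Gaussian vector on $\Xi$ whose covariance is at least that given by the spectrum $\bar\ell^{-\alpha}$. Let $r_1>0$ and let $\delta(\cdot)\ge0$ be bounded and measurable on $[r_1,1]$. Independently of $V$, draw caps $B(\xi,r)$ from a Poisson process of intensity $c_*\delta(r)r^{-3}\,d\xi\,dr$. Then $V$ can be modified inside these caps so that the result is exactly centered Gaussian, with covariance increased by that of the spectrum*
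$$D_\ell=\int_{r_1}^1\delta(r)\,r^\alpha F(r\bar\ell)^2\,\frac{dr}r .$$

A field seen through an independent Poisson mask can therefore have the same law as a field with another spectrum seen through a signal-dependent mask.

## 4. Examples

**Masks with a regular boundary.** Suppose that $|\Omega|\gtrsim1$, that $|\{0<d_\Omega\le x\}|\lesssim x$ for all $x>0$, and that there is no noise. Then $I_j\lesssim L^{-1}\log L$. By Remark 1 the error is $O_P(L^{-1}\log^2L)$, however the mask was chosen. This is within logarithmic factors of the full-sky error $L^{-1}$.

**Holes of a given radius.** The following result shows that both branches of the function $\omega$ are correct, up to logarithmic factors. We set $I_j=0$ when $\Omega$ is empty.

**Proposition 4.** *Let $X$ have spectrum $\bar\ell^{-\alpha}$, and let $0<r\le1$, $0<\varepsilon\le\frac14$ and $L=L_j$. Let $\Omega$ be the complement of the caps of radius $r$ centered at the points of an independent Poisson process of intensity $\varepsilon r^{-2}d\xi$. Then*
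$$\mathbf E\,I_j\lesssim\varepsilon\,\omega(Lr)\log(2+Lr).$$
*Conversely, there is $C'\in\mathcal C(\alpha)$ with*
$$C'^{(j)}/C^{(j)}-1\gtrsim\varepsilon\,\omega(Lr)/\log(2/r)$$
*such that, for every finite $\Xi$, some Gaussian field with spectrum $C'$ equals $X$ on $\Omega\cap\Xi$ with probability at least $0.9$.*

## 5. Conclusion

For power-law Gaussian fields observed in small noise, consistent spectral estimation does not require a mask independent of the signal. We have determined the order of the number of bands that a mask can falsify, and the consistency thresholds for the amplitude and, when $\alpha<4$, for the index.

Three questions remain open. The upper and lower rates in Theorem 3 differ by a factor $\log(1/u)$, which is $\log\log N$ for fixed $\varphi$. The threshold for the index is unknown when $\alpha\ge4$. Finally, the search (3), which is used only when values are overwritten, is combinatorial.

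## 6. Proofs

### 6.1. Proof of Lemma 1 and a Gaussian estimate

In a stereographic chart centered at $\xi$, an element $P\in\mathcal P$ is a polynomial of degree at most $2k$ divided by $(1+|x|^2)^k$. Equivalence of norms and scaling give
$$r\sup_{B(\xi,2r)}|\nabla P|\le c_k\sup_{B(\xi,r)}|P|,\qquad r\le1,$$
with $c_k\ge1$. Take $\varrho=1/(2c_k)$. Comparing a maximum point of $|P|$ in $B(\xi,r)$ with the nearest point of $\Omega$ gives $|P(\xi)|\le2\max_{\Omega\cap B(\xi,2r)}|P|$. The Hahn–Banach theorem provides the weights. ∎

For a cell $Q$ of level $i\ge m$, let $Q^*$ be a cap of radius $\asymp2^{-i}$ containing $B(\xi,2^{1-i})$ for all $\xi\in Q$. Put
$$\Lambda_Q(u)=2^{iH}\inf_{P\in\mathcal P}\sup_{Q^*}|u-P|,\qquad\Lambda_Q=\Lambda_Q(X).$$
For cells of level $m$, also put $\Gamma_Q=L^H\sup_Q|\gamma|$.

**Lemma 5.** *There is $c>0$ such that, for every level $i\ge m$, all weights $w_Q\in[0,1]$ on its cells and all $K\ge1$,*
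$$\log\mathbf E\exp\Big(c\sum_Qw_Q(\Lambda_Q^2-K)_+\Big)\lesssim e^{-cK}\sum_Qw_Q .$$
*The same holds for $\Gamma_Q$ at level $m$.*

*Proof.* We first show that
$$\sum_Q\Lambda_Q(u)^2\lesssim\|u\|_C^2,\qquad\mathbf E\Lambda_Q^2\lesssim1.\tag{5}$$
Let $u_n$ be the part of $u$ with $2^n\le\ell+1<2^{n+1}$. Let $M_n$ be the pointwise maximum of $2^{-nq}|\partial^qu_n|$ over all products $\partial^q$ of $q\le k+1$ coordinate rotation vector fields. These vector fields preserve degrees. Taylor's formula in orthographic coordinates gives
$$\Lambda_Q(u_n)\lesssim2^{iH}\min(1,2^{(n-i)(k+1)})\sup_{Q^*}M_n .$$
Sobolev's inequality on caps of radius $2^{-\max(i,n)}$ gives
$$\sum_Q\sup_{Q^*}M_n^2\lesssim4^{\max(i,n)}\|u_n\|_2^2\lesssim4^{\max(i,n)-n(H+1)}\|u\|_C^2 .$$
Thus $(\sum_Q\Lambda_Q(u_n)^2)^{1/2}\lesssim\min(2^{(n-i)(k-H)},2^{(i-n)H})\|u\|_C$. Summing over $n$ proves the first half of (5).

For $u=X$, Sobolev's inequality and stationarity show that the supremum of $M_n$ over a cap of radius $2^{-n}$ has root mean square $\lesssim2^{-nH}$. This supremum is a Gaussian seminorm, hence sub-Gaussian. The supremum over $Q^*$ therefore has root mean square $\lesssim2^{-nH}(1+(n-i)_+)^{1/2}$. Summing over $n$ proves the second half. The same two estimates give (5) for $\Gamma_Q$, since $\gamma$ only involves blocks with $n=m+O(1)$.

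For a family $\mathcal S$ of cells, (5) shows that the seminorm $(\sum_{\mathcal S}\Lambda_Q^2)^{1/2}$ has mean $\lesssim(\operatorname{Card}\mathcal S)^{1/2}$ and is $O(1)$-Lipschitz for $\|\cdot\|_C$. Gaussian concentration yields $\mathbf E\exp(c\sum_{\mathcal S}\Lambda_Q^2)\le c'^{\operatorname{Card}\mathcal S}$. Consequently
$$\mathbf E\,e^{c\sum_{\mathcal S}(\Lambda_Q^2-K)_+}\le\sum_{\mathcal S'\subset\mathcal S}\mathbf E\,e^{c\sum_{\mathcal S'}(\Lambda_Q^2-K)}\le(1+c'e^{-cK})^{\operatorname{Card}\mathcal S}.$$
This proves the lemma for weights in $\{0,1\}$. The general case follows because the left-hand side of the claim is convex in the weights. ∎

### 6.2. Proof of Theorem 1

We omit the index $j$ and put $t'=t+j+c_1$, with $c_1$ a large constant. We may assume $\Delta\le1$.

**Step 1: geometry.** For $0\le i\le m$, let $n_i$ be the number of cells of level $i$ which meet $\Omega$. A *hole* is a cell which does not meet $\Omega$ although its parent does; the parent at level $0$ is $\mathbb S$. Let $h_i$ be the number of holes of level $i$ and $E_i$ their union. The sets $E_0,\dots,E_m$ partition $\mathbb S\setminus\mathcal K$. On a fixed proportion of each hole of level $i$ we have $d_\Omega\asymp2^{-i}$. Therefore
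$$\Pi\stackrel{\rm def}{=}\sum_{i\le m}2^{m-i}h_i\lesssim L^2I,\qquad n_m\asymp L^2|\mathcal K|\asymp L^2v .\tag{6}$$
Let $T=\sum_{i\le m}2^{m-i}n_i$. The relations $4n_{i-1}=n_i+h_i$ give $T-n_m\le(T+\Pi)/2$, so $T\le2n_m+\Pi$.

Put $w(\xi)=(1+Ld(\xi,\mathcal K))^{-3}$. Then $w\asymp(1+Ld_\Omega)^{-3}$, $w\asymp1$ on $G$, and $\int w\lesssim v$. We claim that
$$\int_G(Lr(\xi))^H\,d\xi+\int_{\mathbb S\setminus G'}w\lesssim I.\tag{7}$$
Let $S_r$ be the set of $\xi$ such that $d_\Omega(\xi)\le r$ and some $\xi'\in B(\xi,r)$ has $d_\Omega(\xi')>\varrho r/2$. For such $\xi$, the cap $B(\xi,2r)$ contains $B(\xi',\varrho r/4)$, on which $\varrho r/4<d_\Omega\le3r$. By Fubini's theorem,
$$|S_r|\lesssim|\{\varrho r/4<d_\Omega\le3r\}| .$$
The minimality of $r(\xi)$ gives $\{r(\xi)=r\}\subset S_r$, and summing over dyadic $r$ bounds the first integral in (7). For the second, note that $\{d_\Omega\le1/L\}\setminus G'\subset S_{2/L}$, and that $w\lesssim\omega(Ld_\Omega)$ where $d_\Omega>1/L$.

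**Step 2: an event which does not depend on the mask.** The cells of level at most $i$ which meet $\Omega$ form a tree of depth $i$. Assign to this tree the code length
$$\lambda_i=\sum_{i'\le i}\Big[\log\binom{n_{i'}+h_{i'}}{h_{i'}}+h_{i'}+1\Big].$$
The number $n_i+h_i$ is determined by the preceding level. Hence the sum of $e^{-\lambda_i}$ over all trees of depth $i$ is at most $(e-1)^{-i-1}$, which is summable in $i$.

For a deterministic set $E$, put $Z(E)=\int_E(\gamma^2/C^{(j)}-1)$. This is a weighted sum of independent centered $\chi^2_1$ variables. The weights are nonnegative, sum to $|E|$, and are at most $\max_\ell b(\ell/L)^2C_\ell/C^{(j)}\lesssim L^{-2}$. By [11, Lemma 1],
$$L^2|Z(E)|\lesssim L\sqrt{|E|x}+x$$
with probability at least $1-2e^{-x}$.

The set $E_i$ is determined by the tree of depth $i$, and $w$ by the tree of depth $m$. Let $\Lambda_i(\xi)=\Lambda_Q$, where $Q$ is the cell of level $i$ containing $\xi$. Apply the last bound with $x=\lambda_i+t'$, and Lemma 5 with $w_Q=\sup_Qw$. A union bound shows that, outside an event of probability $\lesssim e^{-t'}$, all trees and all integers $K\ge1$ satisfy
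$$L^2|Z(\mathbb S)|\lesssim Lt',\qquad L^2|Z(E_i)|\lesssim2^{m-i}(h_i+\lambda_i+t')\quad(i\le m),\tag{8}$$
$$\int w\,(\Lambda_i^2-K)_+\lesssim e^{-cK}\int w+L^{-2}(\lambda_m+t'+K+i-m)\quad(i\ge m).\tag{9}$$
We also include (9) for $i=m$ with $L^H|\gamma|$ in place of $\Lambda_m$. If $c_1$ is large, the exceptional probabilities sum over $j$ to at most $e^{-t}$. The rest of the argument is deterministic.

**Step 3: the selection bias.** Since $\log\binom nh\le Kh+ne^{-K}$, Step 1 gives
$$\sum_{i\le m}2^{m-i}(h_i+\lambda_i+t')\lesssim K\Pi+Lt'+e^{-K}(T+\Pi)\lesssim L^2v\,\epsilon_K,$$
where $\epsilon_K=K\Delta+e^{-cK}$ and we take $c\le1$. As $Z(\mathcal K)=Z(\mathbb S)-\sum_iZ(E_i)$, it follows from (8) that
$$|Z(\mathcal K)|\lesssim v\,\epsilon_K .\tag{10}$$
The same estimate bounds $\lambda_m+t'$, and $K\le L^2v\,\epsilon_K$ by the definition of $\Delta$. So (9) gives
$$\int_{\mathcal K}(L^{2H}\gamma^2-K)_++\sum_{i\ge m}2^{(m-i)H}\int w\,(\Lambda_i^2-K)_+\lesssim v\,\epsilon_K .\tag{11}$$

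**Step 4: the interpolation error.** If $\xi\in G$ and $Lr(\xi)=2^{m-i}$, Lemma 1 gives
$$L^H|\widehat X-X|(\xi)\lesssim\bar\sigma L^H+2^{(m-i)H}\Lambda_i(\xi).$$
Moreover $L^H|\Phi X|\lesssim\Lambda_m$ everywhere, because $\Phi$ is local and annihilates $\mathcal P$. By (2), $\int_{\mathcal K}|\Theta(\xi,\xi')|\,d\xi\lesssim w(\xi')$. Jensen's inequality then gives, for $q=1,2$,
$$\int_{\mathcal K}|\widehat\gamma-\gamma|^q\lesssim\int_G|\widehat X-X|^q+\int_{\mathbb S\setminus G'}w\,|\Phi X|^q .$$
Now use $K^{1-q/2}x^q\le K+(x^2-K)_+$ for $x\ge0$, together with (7), (11) and $\bar\sigma L^H\le\Delta\le1$. We obtain
$$K^{1-q/2}\int_{\mathcal K}(L^H|\widehat\gamma-\gamma|)^q\lesssim v\,\epsilon_K,\qquad q=1,2.\tag{12}$$

For real $x,x'$ one has
$$|x'^2-x^2|\le2\sqrt K|x'-x|+2|x'-x|^2+(x^2-K)_+ .$$
Apply this to $x=L^H\gamma$ and $x'=L^H\widehat\gamma$, and integrate over $\mathcal K$. By (10)–(12), $|\widehat C^{(j)}/C^{(j)}-1|\lesssim\epsilon_K$. Choosing $K=\lceil c^{-1}\log(e/\Delta)\rceil$ completes the proof. ∎

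### 6.3. Proof of Proposition 2

Split $I_j=I_j^++I_j^-$ according to whether $L_jd_\Omega>1$ or not. Put
$$W_j=\int\min\big(1,1/(L_jd_\Omega)\big)=v_j+I_j^+ .$$
Then $W_j-W_{j+1}\ge(1-\mathcal B^{-1})I_j^+$, so
$$\min(1,I_j^+/v_j)\le2I_j^+/W_j\lesssim\log(W_j/W_{j+1}).$$
The sum of these terms telescopes, and $W_{J+1}\ge v_J/\mathcal B$.

Next let $v(r)=|\{d_\Omega\le r\}|$. If $L_jd_\Omega(\xi)\le1$ and $j\le J$, then $v_j\ge\max(v(d_\Omega(\xi)),v_J)$. Summing a geometric series gives
$$\sum_{j\le J}\frac{I_j^-}{v_j}\lesssim\int\frac{d\xi}{\max(v(d_\Omega(\xi)),v_J)}\le1+\log\frac{4\pi}{v_J},$$
where the last step uses $|\{v(d_\Omega)\le x\}|\le x$. ∎

### 6.4. Proof of the upper bounds in Theorems 2 and 3

With probability at least $1-1/N$, all noise values are at most $\bar\sigma$ in absolute value. Work on this event and on that of Theorem 1.

Let $\Omega_1$ be any set of at least $\varphi N$ kept pixels whose values were not replaced. The separation of the pixels gives $v_j\gtrsim\varphi$ for $j\in\mathcal J$. Proposition 2 and two geometric sums then give $\sum_{\mathcal J}(\Delta_j\wedge1)\lesssim\log(et/\varphi)$. For each constant $c$ we have $\psi(1\wedge c\Psi(x))\lesssim x$, so
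$$\mathcal L(\widehat C(\Omega_1),C)\lesssim\log(et/\varphi).\tag{13}$$
This proves Theorem 2 i) when $\eta=0$.

In general, $\mathcal L$ satisfies the triangle inequality up to a constant factor. Some candidate in (3) contains no replaced value, so the minimum of (3) is $\lesssim\log(et/\varphi)$. The minimizer $\Omega'$ contains a set $\Omega_1$ of at least $(f-2\eta)N$ pixels which were not replaced. Comparing $\widehat C(\Omega')$ with $\widehat C(\Omega_1)$ and using (13) proves Theorem 2 i).

Under the assumptions of Theorem 3, $\mathcal J$ is an interval starting at $j_0$, of length $\asymp\log N$. The function $\psi$ is convex. By Jensen's inequality, the mean over $\mathcal J$ of $\mathcal E(\widetilde C^{(j)},C^{(j)})$ is $\lesssim\Psi(u_t)$. By the definition of $(\widehat A,\widehat\alpha)$, so is the mean of $\mathcal E(C^{(j)}(\widehat A,\widehat\alpha),C^{(j)})$. A Riemann sum gives
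$$\log C^{(j)}(A,\alpha)=\log A-(\alpha-2)j\log\mathcal B+\mu(\alpha)+O(\mathcal B^{-j}),$$
with $\mu$ smooth. Put $a=\log(\widehat A/A)+\mu(\widehat\alpha)-\mu(\alpha)$ and $a'=(\alpha-\widehat\alpha)\log\mathcal B$. Since $u_t\ge1/\log N$, the mean of $\min(1,|a+a'j|)$ is $\lesssim\Psi(u_t)$.

If $u_0$ is small, it follows that $|a+a'j|\lesssim\Psi(u_t)$ for three quarters of the $j\in\mathcal J$. Two such indices are at distance $\gtrsim\log N$, so $|a|+|a'|\log N\lesssim\Psi(u_t)$. This proves Theorem 3 i). Taking $t=\log N$ gives the sufficiency in iii). ∎

### 6.5. Proof of Proposition 3

We prove a more general statement, which also serves for Proposition 4.

**Lemma 6.** *Let $\nu$ be a finite measure. To each $x$ associate, measurably, a set $B_x\subset\Xi$ and a matrix $D_x$, bounded in $x$, whose rows outside $B_x$ vanish. Assume that $D=\int D_x\,d\nu$ is symmetric and nonnegative. Let $\Sigma_0$ be positive definite, and put $\Sigma_t=\Sigma_0+tD$ and*
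$$z_{x,t}(y)=\tfrac12\big(y^\top\Sigma_t^{-1}D_x\Sigma_t^{-1}y-\operatorname{tr}\Sigma_t^{-1}D_x\big).$$
*Let $V\sim\mathcal N(0,\Sigma_0)$, and draw an independent Poisson process of intensity $\nu$. Then $V$ can be modified on the union of the corresponding sets $B_x$ so that the total variation distance from its law to $\mathcal N(0,\Sigma_1)$ is at most*
$$\int_0^1\!\!\int\mathbf E_{\mathcal N(0,\Sigma_t)}(1+z_{x,t})_-\,d\nu(x)\,dt .$$

*Proof.* Let $\pi_t$ be the density of $\mathcal N(0,\Sigma_t)$. Direct differentiation gives
$$z_{x,t}\pi_t=\tfrac12\sum_{p\in B_x}\partial_p\Big(\sum_{p'}(D_x)_{pp'}\partial_{p'}\pi_t\Big),\qquad\partial_t\pi_t=\int z_{x,t}\pi_t\,d\nu .$$
By the first identity, $z_{x,t}\pi_t$ integrates to zero over the coordinates in $B_x$, whatever the values of the other coordinates.

Let $R_{x,t}$ be the Markov kernel which keeps the other coordinates and redraws those in $B_x$ with density proportional to $(1+z_{x,t})_+\pi_t$. Comparing masses for each value of the kept coordinates gives
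$$\|\pi_tR_{x,t}-(1+z_{x,t})\pi_t\|_1\le2\,\mathbf E(1+z_{x,t})_- .$$

Give the Poisson points independent uniform times in $[0,1]$, and apply their kernels in chronological order. This defines a jump process with bounded rate, whose law solves $\partial_t\mu_t=\int(\mu_tR_{x,t}-\mu_t)\,d\nu$. The density $\pi_t$ solves the same equation, up to an error of $L^1$ norm at most $2\int\mathbf E(1+z_{x,t})_-\,d\nu$. Markov evolutions contract the total variation norm, so Duhamel's formula gives the claim. ∎

We apply the lemma to kernels $D_x$ on the sphere, restricted to $\Xi$, with $C_\ell=\bar\ell^{-\alpha}$. Let $\mathsf R$ denote restriction to $\Xi$. If $\Sigma_0\ge\mathsf RC\mathsf R^*$, then $\Sigma_t^{-1/2}\mathsf RC^{1/2}$ is a contraction. The trace norm and Hilbert–Schmidt norm of the matrix $\Sigma_t^{-1/2}D_x\Sigma_t^{-1/2}$ are thus bounded by those of the operator $C^{-1/2}D_xC^{-1/2}$.

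For Proposition 3, let $\nu$ be the stated intensity, $x=(\xi,r)$, $B_x=B(\xi,r)\cap\Xi$ and
$$D_x=c_*^{-1}r^{2+\alpha}\,g_{\xi,r}\otimes g_{\xi,r}.$$
Then $\int D_x\,d\nu$ is the multiplier $(D_\ell)$. By (1), $\operatorname{tr}\Sigma_t^{-1}D_x\le2$ if $c_*$ is large. Since $D_x\ge0$, we get $z_{x,t}\ge-1$, and the error in Lemma 6 is zero. ∎

### 6.6. Proof of the lower bounds in Theorems 2 and 3

**Lemma 7.** *Suppose that two complete maps $Y,Y'$ can be coupled so that, with probability $\pi$, they agree on at least $\varphi N$ pixels. Then there are selection mechanisms under which the two laws of the data are within total variation distance $1-\pi$.*

*Proof.* Each mechanism draws the other map from its conditional law. If the maps agree on at least $\varphi N$ pixels, it keeps the first $\varphi N$ such pixels and the first $2\eta N$ remaining ones. It reports $Y$ on the first half of the latter and $Y'$ on the second half. This output is admissible for both maps. Otherwise it reports its own complete map. ∎

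From now on $r_1=c_0N^{-1/2}/(3\mathcal B)$. In Proposition 3, each pixel is left uncovered with the same probability
$$\pi_0\ge\exp\Big(-\pi c_*\int\delta(r)\frac{dr}r\Big).$$
Let $a=\pi c_*\sup\delta$, and suppose $a\le1$. A cap covering two pixels $p,p'$ has radius at least $r_{pp'}=\max(r_1,d(p,p')/2)$. Both pixels are therefore uncovered with probability at most $\pi_0^2\max(1,1/r_{pp'})^a$. By separation, the average of $\max(1,1/r_{pp'})$ over all pairs is bounded. Jensen's inequality shows that the uncovered fraction $Z$ satisfies
$$\mathbf EZ=\pi_0,\qquad\mathbf{Var}(Z/\pi_0)\lesssim\sup\delta.\tag{14}$$
We also use the identity
$$\bar\ell^{-\alpha}=\frac1{c_\alpha}\int_0^\infty r^\alpha F(r\bar\ell)^2\frac{dr}r,\qquad c_\alpha=\int_0^\infty x^\alpha F(x)^2\frac{dx}x .\tag{15}$$
The part $r<r_1$ of (15) has a covariance kernel which vanishes beyond distance $2r_1$. On $\Xi$ it is therefore a white noise, and its variance is $\asymp N^{-H}$.

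**Theorem 2 ii).** Take $C_\ell=\bar\ell^{-\alpha}$ and $C'=C+D$, with $\delta(r)=c_2\delta_j$ on $(1/L_{j+1},1/L_j]$ for $j\in\mathcal J$, and $\delta(r)=0$ elsewhere. On band $j$ we have $F(r\bar\ell)\ge\frac12$ for $r\le1/L_j$. A large constant $c_2$ thus ensures $C'^{(j)}\ge e^{\delta_j}C^{(j)}$.

If the constant $c$ of the theorem is small, then $C'\in\mathcal C(\alpha)$ by (15), and $\pi_0\ge\varphi^{1/2}$. By (14), $Z\ge\varphi_0^{1/2}\pi_0\ge\varphi$ with probability at least $2/3$. Add the same noise to both fields and apply Lemma 7.

**Theorem 3 ii).** Let $\delta=cu$ with $c$ small; note that $u\le1$. Take
$$A=1,\quad\alpha=\alpha_+,\qquad A'=e^\delta c_{\alpha'}/c_\alpha,\quad\alpha'=\alpha-\delta/\log N .$$
These parameters have the required separation. Passing from the first spectrum to the second multiplies the integrand of (15) by $\rho(r)=e^\delta r^{-\delta/\log N}$, and $\rho\ge1$ on $(0,1]$. We make this change in three steps.

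For $r<r_1$, the variance of the white noise component increases by a factor $1+O(\delta)$. A maximal coupling at each pixel changes that pixel with probability $O(\delta)$.

For $r_1\le r\le1$, apply Proposition 3 with $\delta(r)=(\rho(r)-1)/c_\alpha\lesssim\delta$, using caps independent of the first step. If $c$ is small, $\pi_0\ge\varphi^{1/2}$. The fraction of pixels which are uncovered but were changed in the first step has mean $O(\delta)\pi_0$. By (14) and Markov's inequality, a fraction at least $\varphi_0^{1/2}\pi_0\ge\varphi$ of the pixels is unchanged, with probability $1-O(\delta)$.

For $r>1$, we have $|\rho(r)-1|\lesssim\delta(1+\log r)$. Since $F$ decays rapidly, the relative change of $C_\ell$ is $O(\delta\bar\ell^{-2})$. By Pinsker's inequality the law changes by $O(\delta)$ in total variation, so no pixel is changed with probability $1-O(\delta)$.

Adding the same noise to both fields and applying Lemma 7 proves ii). If $\varphi\ne N^{-o(1)}$, then $u$ is bounded below along a subsequence, which gives the necessity in iii). ∎

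### 6.7. Proof of Theorem 4

If a function $g$ vanishes at $\xi_1,\dots,\xi_n$, the Cauchy–Schwarz inequality shows that the conditional variance of $X(\xi)$ given $X(\xi_1),\dots,X(\xi_n)$ is at least $g(\xi)^2/\|g\|_C^2$. With (1), this yields the local nondeterminism known from [10]:
$$\mathbf{Var}(X(\xi)\mid X(\xi_1),\dots,X(\xi_n))\gtrsim\min_id(\xi,\xi_i)^{2H}.\tag{16}$$
Let $O(p,R,\tau)$ be the area of $\{\xi\in B(p,2R):|X(\xi)-X(p)|\le\tau\}$. Successive conditioning and (16) give
$$\mathbf E\,O(p,R,\tau)^n\le n!\,(c\tau R^{2-H})^n,\qquad n\ge1.\tag{17}$$

**The case $s<s_*$.** Let $\widehat H$ be the supremum of the $h\in[0,1]$ for which some set of $(f-\eta)N$ kept pixels satisfies
$$|y_p-y_{p'}|\le(\log N)(d(p,p')/\pi)^h+2\bar\sigma$$
for all its pairs, with $\sup\emptyset=0$. We show that $2+2\widehat H$ is consistent.

Since $\alpha_+<4$, we have $\mathbf E(X(\xi)-X(\xi'))^2\lesssim d(\xi,\xi')^{2H}$. Fix a small $\epsilon>0$. By Kolmogorov's criterion, with probability tending uniformly to one, the noise is bounded by $\bar\sigma$ and
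$$|X(\xi)-X(\xi')|\le(\log N)(d(\xi,\xi')/\pi)^{H-\epsilon}\quad\text{for all }\xi,\xi'.$$
On this event $\widehat H\ge H-\epsilon$.

Suppose that also $\widehat H>h=H+\zeta$, where $0<\zeta<1-H_+$ is fixed. Then there is a set $\Omega_1$ of at least $\varphi N$ pixels on which
$$|X(p)-X(p')|\le(\log N)d(p,p')^h+4\bar\sigma .$$
Fix $s'\in(s,s_*)$ and an integer $n$. Define $R_0=N^{-s'/H}$ and $R_{i+1}=R_i^{H/h}$ for $i<n$. For large $N$ we have $R_0\ge N^{-1/2}$ and $\bar\sigma\le R_0^H$. By (17) and a union bound, with probability tending to one,
$$O(p,R_{i+1},N^\epsilon R_i^H)\le N^{2\epsilon}R_i^HR_{i+1}^{2-H}\qquad\text{for all }p\in\Xi,\ i<n.$$

Let $v(r)=|\{d_{\Omega_1}\le r\}|$. A maximal $R_{i+1}$-separated subset of $\Omega_1$ has $\lesssim v(R_{i+1})/R_{i+1}^2$ points. Every $\xi$ within distance $R_i$ of $\Omega_1$ lies in $B(p,2R_{i+1})$ for one of these points $p$, with $|X(\xi)-X(p)|\le N^\epsilon R_i^H$. Hence
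$$v(R_i)\lesssim N^{2\epsilon}(R_i/R_{i+1})^Hv(R_{i+1}).$$
Iterating gives
$$\varphi\lesssim v(R_0)\le c^nN^{2n\epsilon-s'(1-(H/h)^n)}.$$
Choose $n$ large and then $\epsilon$ small, uniformly in $H$. For large $N$ this contradicts $\varphi=N^{-s+o(1)}$.

**The case $s>s_*$.** Take $A=A'=1$, $\alpha=\alpha_-$, and $\alpha'>\alpha$ so close to $\alpha$ that $s_0=\min(\beta,(\alpha'-2)/4)<s$. Put $\tau=cN^{-s_0}$, with $c$ small. Using the observation noise and at most half of the white component of (15), the two complete maps can be written in law as
$$Y=V+\tau U,\qquad Y'=V'+\tau U'.$$
Here $U$ and $U'$ are standard white noises, independent of $(V,V')$, and the covariance of $V$ is at least half that of $X$ on $\Xi$.

Take $V$ and $V'$ independent. Given them, couple $Y_p$ and $Y'_p$ maximally, independently over the pixels. They agree with probability bounded below whenever $|V_p-V_p'|\le\tau$. This last event has probability $\asymp\tau$. By (16), it occurs at two distinct pixels $p,p'$ with probability $\lesssim\tau^2d(p,p')^{-H}$.

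Let $Z$ be the fraction of pixels at which $|V_p-V_p'|\le\tau$ and $Y_p=Y'_p$. Then $\mathbf EZ\gtrsim\tau$ and $\mathbf EZ^2\lesssim\tau^2+\tau/N\lesssim\tau^2$. By the Paley–Zygmund inequality, $Z\gtrsim\tau$ with probability bounded below. Since $\varphi=o(\tau)$, Lemma 7 rules out consistency. ∎

### 6.8. Proof of Proposition 4

A point is covered with probability at most $\pi\varepsilon<0.8$, and points more than $2r$ apart are covered independently. Considering points spaced by $3r$ along a geodesic gives $\mathbf P(d_\Omega(\xi)>3nr)\le(\pi\varepsilon)^{n+1}$ whenever $3nr\le\pi$. Hence $\mathbf EI_j\lesssim\varepsilon(Lr)^H$.

If $Lr\ge1$, use instead that inside a cap $d_\Omega$ is at least the distance to the boundary of that cap. Each cap then contributes $\lesssim(r/L)\log(2+Lr)$ to $I_j$. This proves the first assertion.

For the second, apply Lemma 6 with $\nu=\varepsilon r^{-2}d\xi$ and $B_\xi=B(\xi,r)\cap\Xi$. Let $\tau=c/\log(2/r)$ with $c$ small. We shall choose $D_\xi$ such that
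$$\|C^{-1/2}D_\xi C^{-1/2}\|_{\rm HS}\lesssim\tau.\tag{18}$$
The exponential tail bound for Gaussian quadratic forms then gives $\mathbf E(1+z_{\xi,t})_-\lesssim e^{-c'/\tau}$. The error in Lemma 6 is $\lesssim r^{-2}e^{-c'/\tau}$, and so is at most $0.1$ for small $c$. It remains to arrange that the multiplier $D=\int D_\xi\,d\nu$ satisfies
$$0\le\bar\ell^{\,\alpha}D_\ell\lesssim\tau\varepsilon\,\omega(Lr),\quad\text{with a matching lower bound on band }j.\tag{19}$$
We can then take $C'=C+D$. Let $c_3$ be a large constant.

*The case $Lr\le c_3$.* Put $r'=\min(r,1/L)$ and
$$D_\xi=\tau\,(r'/L)^{1+\alpha/2}\,g_{\xi,r'}\otimes g_{\xi,1/L}.$$
Then (1) gives (18), and
$$D_\ell=\tau\varepsilon\,(r'/r)^2(Lr')^HL^{-\alpha}F(r'\bar\ell)F(\bar\ell/L)$$
satisfies (19).

*The case $Lr>c_3$.* Let $\chi_\xi$ be a smooth zonal cutoff, equal to one on $B(\xi,r/2)$ and supported in $B(\xi,r)$, with derivatives of order $q$ of size $O(r^{-q})$. Let $M$ be the multiplier $F(\bar\ell/L)$, and put
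$$D_\xi=a\,\chi_\xi M^2\chi_\xi,\qquad a=\tau L^{-\alpha}/(Lr).$$
Leibniz's rule and interpolation between integer Sobolev norms give
$$\|C^{-1/2}\chi_\xi M\|_{\rm op}\lesssim L^{\alpha/2},\qquad\|\chi_\xi g_{\xi',1/L}\|_C\lesssim L^{1+\alpha/2}.$$
The function $\chi_\xi g_{\xi',1/L}$ vanishes unless $\xi'\in B(\xi,2r)$. So $\|C^{-1/2}\chi_\xi M\|_{\rm HS}\lesssim rL^{1+\alpha/2}$, and (18) follows.

The operator $D$ is nonnegative and rotation invariant. Its kernel is the product of $a\varepsilon$, the kernel of $M^2$, and the function $r^{-2}\int\chi_\xi(\cdot)\chi_\xi(\cdot)\,d\xi$. This function equals a constant $a_0\asymp1$ on the diagonal, and its derivatives of order $q$ are $O(r^{-q})$. The kernel of $M^2$ vanishes beyond distance $2/L$, and its derivatives of order $q$ are $O(L^{2+q})$.

Integrating against $P_\ell$, first directly and then after applying powers of the Laplacian, gives
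$$D_\ell=a\varepsilon\big(a_0F(\bar\ell/L)^2+O(1/(Lr))\big),\qquad D_\ell\lesssim a\varepsilon(L/\bar\ell)^\alpha .$$
For $c_3$ large, these two estimates prove (19). ∎

## References

[1] O. Angel, R. Balka, A. Máthé and Y. Peres. Restrictions of Hölder continuous functions. *Trans. Amer. Math. Soc.* 370, 2018.

[2] P. Baldi, G. Kerkyacharian, D. Marinucci and D. Picard. Asymptotics for spherical needlets. *Ann. Statist.* 37, 2009.

[3] R. Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Related Fields* 157, 2013.

[4] P. J. Diggle, R. Menezes and T. Su. Geostatistical inference under preferential sampling. *J. R. Stat. Soc. Ser. C* 59, 2010.

[5] D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 1988.

[6] C. Durastanti, X. Lan and D. Marinucci. Needlet-Whittle estimates on the unit sphere. *Electron. J. Stat.* 7, 2013.

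[7] G. Faÿ and F. Guilloux. Consistency of a needlet spectral estimator on the sphere. arXiv:0807.2162, 2008.

[8] G. Faÿ, F. Guilloux, M. Betoule, J.-F. Cardoso, J. Delabrouille and M. Le Jeune. CMB power spectrum estimation using wavelets. *Phys. Rev. D* 78, 2008.

[9] P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Math. Ann.* 309, 1997.

[10] X. Lan, D. Marinucci and Y. Xiao. Strong local nondeterminism and exact modulus of continuity for spherical Gaussian fields. *Stochastic Process. Appl.* 128, 2018.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[12] M. Lembo, G. Fabbian, J. Carron and A. Lewis. CMB lensing reconstruction biases from masking extragalactic sources. *Phys. Rev. D* 106, 2022.

[13] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

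[14] F. Marceca, J. L. Romero and M. Speckbacher. Sample rates for covariance estimation on the sphere. arXiv:2612.37746, 2026.

[15] F. J. Narcowich, P. Petrushev and J. D. Ward. Localized tight frames on spheres. *SIAM J. Math. Anal.* 38, 2006.

[16] K. M. Surrao, O. H. E. Philcox and J. C. Hill. Accurate estimation of angular power spectra for maps with correlated masks. *Phys. Rev. D* 107, 2023.

[17] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
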